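# A Finite-Sample Valid Permutation Test with Logarithmically Many Permutations and Its Use in Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual Monte Carlo permutation test cannot reject at level $\alpha$ until it has evaluated its statistic on about $1/\alpha$ permutations. We construct a black-box test that needs $O(q)$ evaluations, where $q=\log(1/\alpha)+\log\log n+O(1)$ and $n$ is the sample size. Under a null hypothesis that is invariant under permutations within blocks, it has finite-sample level $\alpha$ for every statistic. For fixed $\eta,\beta>0$, it rejects with probability at least $1-\beta$ whenever the statistic exceeds its permutation mean by more than $(1+\eta)\sigma\sqrt{2q}$. Here $\sigma$ is at most $\sqrt5$ times a mean-square sensitivity of the statistic, which need not be known. For linear statistics of pair swaps, $\sigma$ is the standard deviation. When $\log\log n\ll\log(1/\alpha)\ll n$, both the constant $\sqrt2$ and the order of the number of evaluations are optimal. We apply the test to a kNN estimator of conditional mutual information and, under conditions on signal and confounding, to causal discovery. The implied constants depend on $\eta,\beta$ and are large.

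## Overview

Huegle, Hagedorn and Schlosser [12] test conditional independence (CI) in mixed data by comparing a kNN statistic $T$ with its values $T_1,\dots,T_M$ on $M$ local permutations, following Runge [20]. They use the classical p-value [8,18]
$$p=\frac{1+\#\{i:T_i\ge T\}}{1+M}\ \ge\ \frac1{1+M}.\tag{1}$$
Their consistency theorem for the PC algorithm accordingly sets $\alpha=1/(1+M)$.

This link between level and cost matters for two reasons. First, causal discovery runs many tests, so each needs a small level. Second, local permutations are only approximately valid when the conditioning variables are continuous. The validity argument in [12] bounds a Kullback–Leibler divergence by a sum of $n$ terms that each tend to zero, which gives at best $o(n)$ rather than $o(1)$. Under a likelihood-ratio bound, a growing error can be absorbed by lowering the level exponentially (Sec. D.2). With (1), this takes exponentially many permutations.

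We therefore ask how many evaluations of a given statistic a valid and powerful test needs. Our test, `LineUp`, is valid for every statistic (Thm. 1). It reaches the Gaussian critical value, in units of a mean-square sensitivity, with logarithmically many evaluations (Thm. 2). A matching lower bound holds already for linear statistics (Thm. 3). Some measure of sensitivity is unavoidable, since matching the exhaustive permutation test for all statistics takes $\Omega(1/\alpha)$ evaluations (Prop. 2).

**Earlier Work:** Sequential Monte Carlo tests [1,9] save permutations by stopping early, but a rejection still costs about $1/\alpha$ of them. Binning [7] lowers the cost of each permutation. Tail extrapolation [15] goes below $1/(1+M)$ without a finite-sample guarantee. Harrison [11] obtains valid p-values below this floor by importance sampling, given a proposal distribution suited to the statistic.

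Our work is closest to tests by betting [19,21]. These reveal the data in stages and accumulate exponentially strong evidence with a purpose-built predictor. We borrow their martingale structure. To obtain a predictor from an arbitrary statistic, we use the idea of Yao's hybrid argument [24]. We also use an inequality of Delyon [6], and our sensitivity is related to the semi-empirical Efron–Stein proxy of [16]. To our knowledge, the logarithmic evaluation bound for general statistics, the two search steps that achieve it, and its optimality are new.

Sec. A defines the test, Sec. B proves validity and power, and Sec. C proves the lower bounds. Sec. D treats CI testing and causal discovery, and Sec. E states the limitations.

## A `LineUp`: Assumptions, Algorithm and Computational Complexity

In this section, we reduce permutation testing to a problem on a product space, illustrate the idea, and define the test.

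### A.1 Permutations as Coordinates

Let $(x_i,y_i,z_i)_{i=1}^n$, $n\ge3$, be the data and let $T$ be a real-valued statistic. Partition the indices into disjoint blocks using $z$ only, as in [5,14]. Let $\mathcal S$ be the group of permutations that preserve each block, acting on $x$. A single block gives the ordinary independence or two-sample test.

**Assumption 1 (Invariance).** *Under the null hypothesis:*

*(A1) given $(y,z)$, the distribution of $x$ is invariant under $\mathcal S$.*

For i.i.d. data, (A1) follows from $X\perp\!\!\!\perp Y\mid Z$ if $z_i$ is constant on each block.

Fix a bijection $\Gamma:\Omega=\Omega_1\times\dots\times\Omega_B\to\mathcal S$ with $B\le n$. We use two choices.

- *Block coordinates:* $\Omega_b$ is the set of permutations of block $b$. For a pair, we identify it with $\{-1,1\}$.
- *Transposition coordinates:* a permutation of a block $\{1,\dots,k\}$ is written uniquely as $(1\,\xi_1)(2\,\xi_2)\cdots(k\,\xi_k)$ with $\xi_i\le i$. Changing one coordinate changes the permutation in at most three positions.

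Draw $\omega$ uniformly from $\Omega$ and set
$$f(\xi)=T\big(\Gamma(\xi)\Gamma(\omega)^{-1}x,\;y,\;z\big).$$
Then $f(\omega)$ is the observed statistic, and evaluating $f$ means evaluating $T$ on one permutation. Under (A1) and given $(y,z)$, the vector $\Gamma(\omega)^{-1}x$ is independent of $\omega$. We therefore say that a test has *level $\alpha$* if, for every fixed $f$, it rejects with probability at most $\alpha$ when $\omega$ is uniform.

Throughout, $a$ denotes a fresh uniform element of $\Omega$. We write $\xi[S\leftarrow a]$ for $\xi$ with the coordinates in $S$ replaced by those of $a$. The excess of the statistic over its permutation mean is
$$\Delta=f(\omega)-\mathbb E f(a).$$

**Definition 1 (Sensitivity).** *For $u\in[0,1]$, let $\omega^u$ arise from $\omega$ by redrawing each coordinate uniformly, independently with probability $u$. Put*
$$A_b(\xi)=f(\xi[b\leftarrow\omega])-\mathbb E_af(\xi[b\leftarrow a]),\qquad V_b(\xi)=\operatorname{Var}_af(\xi[b\leftarrow a]),$$
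$$\|f\|^2=\max_{0\le u\le1}\ \max\Big\{\sum_b\mathbb EA_b(\omega^u)^2,\ \sum_b\mathbb EV_b(\omega^u)\Big\}.$$

For fixed $\omega$, $\|\cdot\|$ is a seminorm. Neither $A_b(\xi)$ nor $V_b(\xi)$ depends on $\xi_b$.

We repeatedly use the Efron–Stein inequality [2]: the variance of a function of independent inputs is at most the sum, over the inputs, of its expected conditional variance given all other inputs. In particular, $\operatorname{Var}f(a)\le\|f\|^2$.

Call $f$ *additive* if it is a sum of functions of single coordinates. For additive $f$ on $\{-1,1\}^B$, we have $\|f\|^2=\operatorname{Var}f(a)$.

### A.2 The Idea for Additive Statistics

Let $\Omega=\{-1,1\}^B$. Draw $\xi$ uniformly, and assign the coordinates independently and uniformly to batches $S_1,\dots,S_L$. With $2L$ evaluations, compute
$$D_l=\tfrac12\big(f(\xi[S_l\leftarrow\omega])-f(\xi[S_l\leftarrow-\omega])\big),\qquad \tilde p=\exp\Big(-\frac{(\sum_lD_l)_+^2}{2\sum_lD_l^2}\Big),$$
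where $0/0=0$. This is a black-box form of a sign test over clusters, cf. [4].

**Proposition 1 (Additive Case).** *For every $f$, $\tilde p$ is a valid p-value. If $f$ is additive and $\zeta=\Delta/\|f\|>0$, then, for fixed $\omega$,*
$$\mathbb E\log(1/\tilde p)\ge\frac{\zeta^2}{2(1+\zeta^2/L)}.$$

*Proof.* If $\omega$ is uniform, the $D_l$ are independent and symmetric given $\xi$ and the batches. Hoeffding's inequality for their signs gives validity. For additive $f$, we have $D_l=\sum_{b\in S_l}A_b$. Hence $\sum_lD_l=\Delta$ and $\mathbb E\sum_lD_l^2\le\|f\|^2+\Delta^2/L$. Apply Jensen's inequality. □

For $\zeta=6$ and 200 evaluations, the geometric mean of $\tilde p$ is below $2\cdot10^{-6}$, whereas (1) is at least $1/201$.

A general statistic presents three obstacles.

1. Its signal may lie in interactions that are invisible from a random $\xi$. We therefore *sweep* along a path from a random point to $\omega$.
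2. The whole rise of $f$ may occur in one step, which yields only bounded evidence. We therefore locate such a step and *repeat* it on many disjoint batches.
3. The rise may occur only when very few coordinates remain to be restored. We therefore first *zoom* in on the right scale.

### A.3 The Algorithm

Fix $\alpha,\beta\in(0,1)$ and $\eta\in(0,\frac12]$. Put
$$\delta=\eta/10,\qquad m=\lceil1/\delta\rceil,\qquad K=\lceil3\log(1/\delta)\rceil,\qquad I=1+\lceil\log n\rceil,$$
$$q=\log\frac{I\log(e/\beta)}{\alpha}+16\delta^{-3},\qquad t=(1+\delta)q,\qquad L=\lceil2400\,t\,\delta^{-3}\rceil.\tag{2}$$

A *lineup* at $(\xi,S)$ places the true values on $S$ among $m-1$ decoys. It evaluates $g_0=f(\xi[S\leftarrow\omega])$ and $g_l=f(\xi[S\leftarrow a^{(l)}])$ for fresh uniform $a^{(1)},\dots,a^{(m-1)}$. With $\bar g$ the mean of these $m$ values, it returns
$$D=g_0-\bar g,\qquad U=\frac1m\sum_{l=0}^{m-1}(g_l-\bar g)^2,\qquad W=\frac{D^2+2U}{3}.$$

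**Algorithm 1 (`LineUp`).** Run $J=\lceil256\,\delta^{-4}\log(1/\beta)\rceil$ independent rounds with the same $(f,\omega)$, and reject if any round rejects. A round has five steps.

1. **Path.** Draw $\xi_0$ uniformly. Draw independent clocks $\tau_b\in\{1,2,\dots\}$ with $\mathbb P(\tau_b>j)=(1-1/L)^j$. Put
$$R_j=\{b:\tau_b>j\},\qquad S_j=\{b:\tau_b=j+1\},\qquad \xi_{j+1}=\xi_j[S_j\leftarrow\omega].$$
For $0\le i<I$, *epoch* $i$ is the set of steps $E_i=\{j:iKL\le j<(i+1)KL\}$.
2. **Zoom.** Write $G_i=f(\omega)-f(\xi_{iKL})$. If $G_I\ge\delta^IG_0$, end the round. Otherwise, find by bisection an $i<I$ with $G_i\ge\delta^iG_0$ and $G_{i+1}<\delta^{i+1}G_0$.
3. **Sweep.** For each $j\in E_i$, run a lineup at $(\xi_j,S_j)$. Reject if $\sum_jD_j>(2t\sum_jW_j)^{1/2}$.
4. **Probe.** For each $j\in E_i$, run another lineup at $\xi_j$, on a fresh batch containing each element of $R_j$ independently with probability $1/L$. Call its first output $\tilde D_j$. Select $j$ with probability proportional to $\tilde D_j^2$, or take the first step if all of them vanish.
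5. **Repeat.** For the selected $j$, assign the elements of $R_j$ independently and uniformly to $L$ batches. Run a lineup at $\xi_j$ on each batch, with outputs $D'_l,W'_l$. Reject if $|\sum_lD'_l|>(2t\sum_lW'_l)^{1/2}$.

**Computational Complexity:** A round uses at most $3+\lceil\log_2I\rceil+m(2K+1)L$ evaluations. The total is therefore
$$M=O\big(\eta^{-8}\log(1/\eta)\;q\,\log(e/\beta)\big).\tag{3}$$
For fixed $\eta$ and $\beta$, this is $O(\log(1/\alpha)+\log\log n)$. The path is represented by $\xi_0$ and the clocks, so the remaining work is $O(n)$ operations per evaluation.

## B `LineUp`: Proofs of Validity and Power

In this section, we control the type I error (Sec. B.1) and the type II error (Sec. B.2). Both results hold in finite samples.

### B.1 Proof of Theorem 1: Type I Error Control

The test does not know the scale of $f$, so we need a scale-free martingale inequality.

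**Lemma 1.** *Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{N+1}$ be σ-algebras. For $j\le N$, let $U_j$ be $\mathcal F_j$-measurable and $D_j$ be $\mathcal F_{j+1}$-measurable, with*
$$\mathbb E[D_j\mid\mathcal F_j]=0,\qquad\mathbb E[D_j^2\mid\mathcal F_j]=U_j,\qquad D_j^2\le mU_j.$$
*Put $W_j=(D_j^2+2U_j)/3$. Then, for $t>0$,*
$$\mathbb P\Big(\sum_jD_j>\Big(2t\sum_jW_j\Big)^{1/2}\Big)\le23\,mN^4e^{-t}.$$

*Proof.* We may assume $t>3/2$. For all real $x$, we have $e^{x-x^2/6}\le1+x+x^2/3$, cf. [6]. Indeed, the difference of the logarithms vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Hence, for every $\mathcal F_i$-measurable $\lambda$,
$$\mathbb E\exp\sum_{j\ge i}\big(\lambda D_j-\lambda^2W_j/2\big)\le1.\tag{4}$$
Put $c=1/(5mN^3)$. We apply (4) to
$$\lambda_{i,l}=l\sqrt{c/(NmU_i)},\qquad 1\le i\le N,\quad 1\le l\le5mN^3,$$
with $\lambda_{i,l}=0$ if $U_i=0$.

Suppose the event in the lemma occurs. Write $W=\sum_jW_j$, $v=\max_jU_j>0$ and $\lambda_*=\sqrt{2t/W}$. Then $2v/3\le W\le Nmv$. Since $(\sum_jD_j)^2\le3NW$, we have $2t\le3N$, and so $\lambda_*^2\le4.5N/v$.

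Let $i$ be the first index with $U_i\ge cv$. Then
$$\lambda_*\sum_{j<i}|D_j|\le\lambda_*N\sqrt{mcv}\le1.$$
Let $\lambda$ be the largest nonnegative integer multiple of $\lambda_{i,1}$ that does not exceed $\lambda_*$. The multiple is at most $5mN^3$, and $(\lambda_*-\lambda)^2\le\lambda_{i,1}^2\le1/W$. Using $\sum_jD_j\ge\lambda_*W$, we obtain
$$\sum_{j\ge i}\big(\lambda D_j-\lambda^2W_j/2\big)\ge t-(\lambda_*-\lambda)^2W/2-1\ge t-\tfrac32.$$
In particular $\lambda\neq0$, so $\lambda$ is one of the $\lambda_{i,l}$. Markov's inequality, (4) and a union bound give probability at most $5mN^4e^{3/2-t}$. □

**Theorem 1 (Validity: Type I Error Control).** *Under (A1), `LineUp` rejects with probability at most $\alpha$, for every statistic $T$.*

*Proof.* Fix $f$ and let $\omega$ be uniform. To account for the adaptive choices, imagine that a round runs the sweeps of all $I$ epochs and the repeat tests of all $IKL$ steps. The actual round rejects only if one of these rejects.

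Consider the sweeps. Condition on $\xi_0$, the clocks, and the true values and decoys on $S_0,\dots,S_{j-1}$. This determines $\xi_j$. The restrictions to $S_j$ of $\omega$ and of the new decoys are still independent and uniform. Thus the values $g_0,\dots,g_{m-1}$ of lineup $j$ are i.i.d.

Now condition also on the unordered list of these values. This determines $U_j$, and $g_0$ is a uniform draw from the list. So $D_j$ has conditional mean zero and variance $U_j$, and $D_j^2\le mU_j$. Lemma 1 applies to each sweep with $N=KL$.

For the repeat test at a fixed step $j$, condition on $\xi_j$, $R_j$ and the batches. The restriction of $\omega$ to $R_j$ is still uniform, and the batches are disjoint. The same argument applies with $N=L$, once for each sign.

Hence the total rejection probability is at most $69\,JmI(KL)^5e^{-t}$. We have
$$J\le256\,\delta^{-4}\log(e/\beta),\qquad m\le2/\delta,\qquad KL\le7800\,q\,\delta^{-4},\qquad q^5e^{-\delta q}\le120\,\delta^{-5}.$$
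By (2), the probability is at most $\alpha\cdot10^{27}\delta^{-30}\exp(-16\delta^{-3})$. This is at most $\alpha$ because $\delta\le1/20$. □

### B.2 Proof of Theorem 2: Type II Error Control

The power guarantee holds for each data set separately. All probabilities in this subsection refer to the internal randomness of Alg. 1.

**Theorem 2 (Power: Type II Error Control).** *Fix $f$ and $\omega$. Write $f=f_1+f_2$ in any way with $f_1$ additive, where $f_1=0$ is allowed, and put $\sigma=\|f_1\|+\sqrt5\,\|f_2\|$. If*
$$\Delta>(1+\eta)\,\sigma\sqrt{2q},$$
*then `LineUp` rejects with probability at least $1-\beta$.*

*Proof.* Since $\operatorname{Var}f(a)\le\|f\|^2\le\sigma^2$, the hypothesis forces $\sigma>0$. The algorithm is scale invariant, so assume $\sigma=1$. By the choice of $J$, it suffices to show that one round rejects with probability at least $\delta^4/256$. As before, imagine that the sweep lineups of all epochs are run.

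Put $\varepsilon=1/L$, $u_j=(1-\varepsilon)^j$ and $\kappa=1-1/m\ge1-\delta$. For step $j$, define
$$\mu_j=\mathbb E_af(\xi_j[S_j\leftarrow a]),\qquad v_j=\operatorname{Var}_af(\xi_j[S_j\leftarrow a]),$$
$$h_j=f(\xi_{j+1})-\mu_j,\qquad s_j=\mathbb E[h_j\mid\xi_j,R_j].$$
Thus $s_j$ is the mean advantage of the true values over a decoy at $\xi_j$. Given $(\xi_j,R_j)$, the batch $S_j$ contains each element of $R_j$ independently with probability $\varepsilon$.

**Step 1: Noise of one step.** We claim that
$$\mathbb Ev_j\le\varepsilon u_j,\qquad\mathbb E(h_j-s_j)^2\le\varepsilon u_j.\tag{5}$$

By Efron–Stein, $v_j\le\sum_{b\in S_j}\mathbb E_aV_b(\xi_j[S_j\leftarrow a])$. The event $b\in S_j$ has probability $\varepsilon u_j$. It is independent of the other coordinates of $\xi_j[S_j\leftarrow a]$, which are distributed as in $\omega^{u_j}$. This proves the first bound.

For the second, fix $(\xi_j,R_j)$ and regard $h_j=h(S_j)$ as a function of the batch indicators. Efron–Stein gives
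$$\mathbb E(h_j-s_j)^2\le\varepsilon u_j\sum_b\mathbb E\big[(h(S'\cup\{b\})-h(S'))^2\mid b\in R_j\big],\qquad S'=S_j\setminus\{b\}.$$
Put $C_b(\xi)=f(\xi)-\mathbb E_af(\xi[b\leftarrow a])$, $\xi'=\xi_j[S'\leftarrow\omega]$ and $\xi''=\xi_j[S'\leftarrow a]$. Then
$$h(S'\cup\{b\})-h(S')=A_b(\xi')-C_b(\xi')+\mathbb E_aC_b(\xi'').$$
Given $b\in R_j$, coordinate $b$ of $\xi_j$ is uniform. The last two terms have mean zero over it, and the first does not depend on it. Outside $b$, the points $\xi'$ and $\xi''$ are distributed as $\omega^{u_{j+1}}$ and $\omega^{u_j}$. The conditional second moment is therefore at most
$$\mathbb EA_b(\omega^{u_{j+1}})^2+2\,\mathbb EV_b(\omega^{u_{j+1}})+2\,\mathbb EV_b(\omega^{u_j}).$$
Summing over $b$ gives $\mathbb E(h_j-s_j)^2\le5\varepsilon u_j\|f\|^2$ for any function $f$.

For an additive function, the two $C_b$ terms cancel, and the factor 5 becomes 1. Since $h_j-s_j$ is linear in $f$, the triangle inequality in $L^2$ applied to $f_1+f_2$ proves (5).

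**Step 2: Moments of a lineup.** Let $D_j^\circ,U_j^\circ,W_j^\circ$ be the outputs of lineup $j$ when $g_0$ is replaced by $g_0-s_j$. Averaging over the decoys gives
$$\mathbb E_a(D_j^\circ)^2=\kappa^2(h_j-s_j)^2+\frac\kappa mv_j,\qquad\mathbb E_aU_j^\circ=\frac\kappa m(h_j-s_j)^2+\kappa^2v_j.$$
Put $w_j=\mathbb E[W_j^\circ\mid\xi_j,R_j]$. Since $\kappa^2+\kappa/m=\kappa\le1$, (5) yields
$$\mathbb Ew_j=\mathbb EW_j^\circ\le\varepsilon u_j.\tag{6}$$
The map $(g_0,\dots,g_{m-1})\mapsto\sqrt W$ is a seminorm, and it is at most $|s|$ at $(s,0,\dots,0)$. Hence
$$\sqrt{W_j}\le\sqrt{W_j^\circ}+|s_j|.\tag{7}$$
Moreover, $D_j=D_j^\circ+\kappa s_j$ and $(D_j^\circ)^2\le3W_j^\circ$. Conditionally on $(\xi_j,R_j)$, we obtain
$$\mathbb ED_j=\kappa s_j,\qquad\operatorname{Var}D_j\le3w_j,\qquad\mathbb EW_j\le2w_j+2s_j^2.\tag{8}$$
Each probe or repeat lineup at $\xi_j$ has the same conditional distribution as lineup $j$, so it also satisfies (8).

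**Step 3: Telescoping.** Let $\bar e_j$ be the mean of the $m-1$ decoy values minus $\mu_j$, and let $e_j=f(\xi_j)-\mu_j$. Then $D_j/\kappa=f(\xi_{j+1})-f(\xi_j)+e_j-\bar e_j$, so
$$\frac1\kappa\sum_{j\in E_i}D_j=G_i-G_{i+1}+\nu_i,\qquad\nu_i=\sum_{j\in E_i}(e_j-\bar e_j).\tag{9}$$
Given the clocks, $e_j$ has mean zero over the coordinates of $\xi_0$ in $S_j$, and no later $e_{j'}$ depends on those coordinates. So the $e_j$ are orthogonal, with $\mathbb Ee_j^2=\mathbb Ev_j$. Given the path, the $\bar e_j$ are independent and centered, with variances $v_j/(m-1)$. Therefore
$$\mathbb E\nu_i^2\le2\sum_{j\in E_i}\varepsilon u_j,\qquad\text{where}\qquad\sum_{j\in E_i}\varepsilon u_j\le u_{iKL}\le\delta^{3i}.\tag{10}$$

**Step 4: A good event.** Consider the following conditions, with $i$ ranging over all epochs:

- (a) $\sum_i\delta^{-2i}\sum_{j\in E_i}W_j^\circ\le(1-\delta)^{-2}$;
- (b) $\sum_i\delta^{-2i}\sum_{j\in E_i}w_j\le9/\delta$;
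- (c) $\sum_i\delta^{-2i}\nu_i^2\le\delta^2\Delta^2$ and $G_0\ge(1-\delta)\Delta$;
- (d) $R_{IKL}=\emptyset$.

By (6) and (10), the sums in (a) and (b) have mean at most $1/(1-\delta)$. By Markov's inequality, (a) holds with probability at least $\delta$, and (b) fails with probability at most $\delta/8$.

The variable $G_0$ has mean $\Delta$ and variance at most 1. Together with (10), this shows that (c) fails with probability at most $4/(\delta^2\Delta^2)$. This is at most $\delta/8$, since $\Delta^2\ge2q\ge32\delta^{-3}$. Finally, (d) fails with probability at most $ne^{-KI}\le\delta^3\le\delta/8$.

So all four conditions hold with probability at least $\delta/2$. Fix such an outcome of the path and the sweep lineups. Then $G_I=0<G_0$, so the zoom selects an epoch $i$. By (9) and (c),
$$\delta^{-i}\sum_{j\in E_i}D_j\ge\kappa\big((1-\delta)^2-\delta\big)\Delta\ge(1-4\delta)\Delta.\tag{11}$$
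Put $H=\delta^{-2i}\sum_{j\in E_i}s_j^2$. We distinguish two cases.

**Case 1: $H\le\delta^2$.** By (7) and (a),
$$\delta^{-i}\Big(\sum_{j\in E_i}W_j\Big)^{1/2}\le\frac1{1-\delta}+\delta\le1+3\delta.$$
For $\delta\le1/20$, we have $(1+3\delta)\sqrt{1+\delta}\le(1-4\delta)(1+10\delta)$. By (11) and the hypothesis on $\Delta$, the sweep rejects.

**Case 2: $H>\delta^2$.** Put $\vartheta=\delta^3/18$, and call $j\in E_i$ *steep* if $s_j^2>\vartheta w_j$. By (b), the other steps contribute at most $\delta^2/2$ to $H$. So the steep steps contribute at least $H/2$.

First, we show that the probe can find a steep step. Let $P$ and $Q$ be the sums of $\tilde D_j^2$ over the steep steps and over all of $E_i$, respectively. By Cauchy–Schwarz, Jensen's inequality for the Euclidean norm, (8) and (b), a steep step is selected with probability at least
$$\mathbb E\frac PQ\ \ge\ \frac{(\mathbb E\sqrt P)^2}{\mathbb EQ}\ \ge\ \frac{\kappa^2H/2}{\kappa^2H+27/\delta}\ \ge\ \frac{\delta^3}{64}.$$

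Second, suppose that a steep $j$ is selected. Let $F(S)$ be the decoy average of the output $D$ at $(\xi_j,S)$. Expand $F$ in the orthonormal products of the standardized indicators of $b\in S$, with coefficients $\hat F(Y)$ for $Y\subseteq R_j$. The indicators that $b$ belongs to two given repeat batches have correlation $-1/(L-1)$. Hence, for $l\ne l'$,
$$\operatorname{Cov}(D'_l,D'_{l'})=\sum_{Y\ne\emptyset}\hat F(Y)^2\Big(\frac{-1}{L-1}\Big)^{|Y|}\le\frac{\operatorname{Var}D'_l}{L-1}.$$
By (8) and steepness, $\sum_lD'_l$ has mean $L\kappa s_j$ and variance at most $6Ls_j^2/\vartheta$. Also, $\sum_lW'_l$ has mean at most $4Ls_j^2/\vartheta$.

Since $\kappa\ge0.95$ and $\vartheta L>128t\ge128$, the inequalities of Chebyshev and Markov show that each of
$$\Big|\sum_lD'_l\Big|\ge\frac{L|s_j|}2,\qquad\sum_lW'_l\le\frac{16Ls_j^2}{\vartheta}$$
fails with probability at most $1/4$. If both hold, the repeat test rejects, again because $\vartheta L>128t$.

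In either case, the conditional rejection probability is at least $\delta^3/128$. Multiplying by $\delta/2$ completes the proof. □

Note that the algorithm uses neither $\sigma$ nor the decomposition of $f$. It therefore attains the best decomposition, and the factor $\sqrt5$ affects only the non-additive remainder.

## C Optimality: Lower Bounds on the Number of Permutations

In this section, a test is any randomized procedure that knows $\omega$ and evaluates $f$ adaptively at no more than $M$ points. Its other computations are unrestricted.

### C.1 Proof of Theorem 3: Logarithmically Many Evaluations Are Necessary

The obstruction is the one behind Student's t-test. A few evaluations cannot exclude, at confidence $1-\alpha$, that the scale of $f$ is larger than it appears.

**Theorem 3 (Optimality).** *Let $\Omega=\{-1,1\}^B$ and $0<\zeta\le\sqrt B/2$. Suppose a test with $M$ evaluations has level $\alpha$ for all linear $f$. Suppose it also rejects with probability at least $1/2$ whenever $f$ is linear and $\Delta\ge\zeta\|f\|>0$. Then, with $\mu=(\zeta+3)/(1-\zeta/\sqrt B)$,*
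$$\log\frac1\alpha\le\frac{M+1}2\log\Big(1+\frac{\mu^2}{M+1}\Big)+2\mu+2.\tag{12}$$

*Proof.* Let $f(\xi)=\langle\theta,\xi\rangle/\sqrt B$, so that $\|f\|=|\theta|/\sqrt B$, where $|\cdot|$ is the Euclidean norm. Let $\omega$ be uniform, and let $\theta^\circ$ be an independent standard Gaussian vector. Put $v=1+\mu^2/(M+1)$. We compare
$$P_0:\ \theta=\sqrt v\,\theta^\circ\qquad\text{and}\qquad P_1:\ \theta=\theta^\circ+\mu\,\omega/\sqrt B.$$
Under $P_0$, $f$ is independent of $\omega$, so the test rejects with probability at most $\alpha$.

Under $P_1$, the events $\Delta\ge\mu-2$ and $|\theta^\circ|\le\sqrt B+2$ hold together with probability at least $1-0.023-e^{-2}>0.84$, by Gaussian concentration [2]. When they do,
$$\zeta\|f\|\le\zeta+\mu\zeta/\sqrt B+1=\mu-2\le\Delta.$$
So the test rejects under $P_1$ with probability at least $0.42$.

Give the test $f(\omega)$ for free, and orthonormalize its queries, starting with $\omega$. A query in the span of the earlier ones has a known answer. Any other query reveals the component of $\theta$ in one new direction, which is orthogonal to $\omega$ and to all earlier directions. This component is independent of the past.

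The test can therefore be simulated from $\omega$, its own randomness, and a vector in $\mathbb R^{M+1}$. This vector has law $\mathcal N(0,v\,\mathrm{Id})$ under $P_0$ and $\mathcal N((\mu,0,\dots,0),\mathrm{Id})$ under $P_1$.

Under $P_1$, write the vector as its mean plus a standard Gaussian $g$. The log-likelihood ratio is
$$\Lambda=\frac{M+1}2\log v+\frac{\mu g_1}v-\frac{v-1}{2v}\big(|g|^2-M-1\big).$$
Its mean is $\bar\Lambda=\frac{M+1}2\log v$. Its variance is $\frac{\mu^2}{v^2}\big(1+\frac{\mu^2}{2(M+1)}\big)\le\mu^2$. Hence
$$0.42\le P_1(\Lambda>\bar\Lambda+2\mu)+\alpha e^{\bar\Lambda+2\mu}\le\tfrac14+\alpha e^{\bar\Lambda+2\mu}.$$
Since $0.17>e^{-2}$, this gives (12). □

**Corollary 1 (Evaluation Complexity).** *Consider $B=n/2$ pairs, and let $\alpha\to0$ with $\log\log n=o(\log(1/\alpha))$ and $\log(1/\alpha)=o(n)$. Require level $\alpha$ for all statistics. Require also power $1/2$ for all linear $f$ with $\Delta\ge(1+\eta)\|f\|\sqrt{2\log(1/\alpha)}>0$.*

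1. *For fixed $\eta>0$, the least possible number of evaluations is $\Theta_\eta(\log(1/\alpha))$, and it is at least $(1-o(1))\log(1/\alpha)/(2\eta+\eta^2)$.*
2. *For fixed $\eta\in(-1,0)$, no such test exists once $\alpha$ is small enough, whatever the number of evaluations.*

*Proof.* The upper bound follows from Thms. 1 and 2 with a smaller value of $\eta$, because $q\sim\log(1/\alpha)$.

For the lower bounds, $\mu^2\sim2(1+\eta)^2\log(1/\alpha)$. The first term on the right of (12) is at most $\mu^2/2$, which proves the second claim. Suppose that $M/\log(1/\alpha)\to c<\infty$ along a subsequence. Then (12) forces $c>0$ and
$$(1+\eta)^2\ge\frac c2\big(e^{2/c}-1\big)\ge1+\frac1c.$$
This proves the first claim. □

### C.2 A Sensitivity Condition Is Necessary

**Proposition 2 (Isolated Maxima).** *Suppose a test has level $\alpha$ for every $f$ and rejects with probability at least $1/2$ whenever $f$ is the indicator of $\{\omega\}$. Then $M+1\ge1/(2e\alpha)$.*

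*Proof.* Let $f$ be the indicator of a random set that contains each point independently with probability $1/(M+1)$. Fix $\omega$ and the randomness of the test. With probability at least $1/(e(M+1))$, the set contains $\omega$ and none of the other points that the test would query for the indicator of $\{\omega\}$. The test then behaves identically on both functions. Averaging gives $\alpha\ge1/(2e(M+1))$. □

The exhaustive p-value of this statistic is $1/|\Omega|$. Thus the cost of (1) is of the right order for the least stable statistics.

## D `LineUp`-based CI Testing and Causal Discovery

In this section, we bound the sensitivity of common statistics (Sec. D.1), allow continuous conditioning variables (Sec. D.2), and treat the PC algorithm (Sec. D.3).

### D.1 Sensitivity of U-Statistics and of the kNN Estimator

We use the following form of the kNN estimator of conditional mutual information for mixed data, cf. [12,17]. Let the observations lie in $\mathbb R^d$ with the maximum norm, and let $r_i$ be the distance from observation $i$ to its $k$-th nearest neighbor. Let $n_{XYZ,i}$, $n_{XZ,i}$, $n_{YZ,i}$ and $n_{Z,i}$ count the other observations at distance at most $r_i$ in the respective projections. With $\psi$ the digamma function, put
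$$\hat I_n=\frac1n\sum_i\big[\psi(n_{XYZ,i})-\psi(n_{XZ,i})-\psi(n_{YZ,i})+\psi(n_{Z,i})\big].$$

**Proposition 3 (Sensitivity Bounds).**

1. *If $f$ is a sum of functions of at most $p$ coordinates each, then $\|f\|^2\le16p^3\max_u\operatorname{Var}f(\omega^u)$. This covers all U- and V-statistics of order $p$ in block coordinates.*
2. *If changing one $x_i$ changes $T$ by at most $c$, then $\|f\|\le3c\sqrt n$ in transposition coordinates.*
3. *For $T=\hat I_n$ with $n\ge k+2$, in transposition coordinates, $\|f\|\le66\cdot2^dk(1+\log n)/\sqrt n$. This holds for every data set, with or without ties.*

*Proof.* (1) Put $P(u)=\sum_b\mathbb E[A_b(\omega^u)^2+V_b(\omega^u)]$, a polynomial of degree at most $2p-2$. Let $v=\max_u\operatorname{Var}f(\omega^u)$. The conditional variance of $f(\omega^u)$ in coordinate $b$ is $uV_b+u(1-u)A_b^2$.

In the orthogonal Hoeffding decomposition of $f(\omega^u)$, each component involves at most $p$ coordinates. So the expected conditional variances sum to at most $pv$. Hence $Q(u)=u(1-u)P(u)$ lies in $[0,pv]$.By Markov's inequality for polynomials, a polynomial of degree at most $j$ on $[0,1]$ satisfies $\max|Q'|\le2j^2\max|Q|$. Thus $|Q'|\le8p^3v$. Since $Q(0)=Q(1)=0$, it follows that $P\le16p^3v$.

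(2) One coordinate changes $f$ by at most $3c$, and $B\le n$.

(3) We use a cone-counting argument, cf. [10]. Put $H=1+\log n$. Each summand of $\hat I_n$ lies in $[-H,H]$. Add a point $o$ to $n-1$ old points.

In any projection, at most $2^dj$ old points $w$ have at most $j$ old points, including $w$, within distance $|w-o|_\infty$ of $w$. Indeed, take a farthest such point in a closed orthant at $o$. Its ball contains all the other such points in that orthant.

It follows that at most $2^dk$ old points change their neighbor radius, each changing its summand by at most $2H$. For the other points, a count can only increase from $j$ to $j+1$, which increases $\psi$ by $1/j$. In each projection, at most $2^d(j+1)\le2^{d+1}j$ affected points have count at most $j$. So each of the four projections contributes at most $2^{d+1}H$.

Including the new summand, the sum changes by at most $11\cdot2^dkH$. Changing an observation consists of a removal and an addition, so (2) applies with $c=22\cdot2^dkH/n$. □

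For fixed $\eta$ and $\beta$, `LineUp` thus rejects once $\hat I_n$ exceeds its permutation mean by a constant multiple of $2^dk\log n\,\sqrt{q/n}$. Part 3 is a worst-case bound. Unlike a threshold taken from a concentration inequality, the test also benefits when the actual sensitivity is smaller.

### D.2 Continuous Conditioning Variables

For continuous $Z$, valid and powerful CI testing requires assumptions [22]. We replace (A1) by the following condition.

**Assumption 2 (Approximate Invariance).** *The data are i.i.d., and:*

*(A2) given $z$, each block $b$ has a probability measure $\nu_b$ such that $e^{-\rho_i}\le dP_{X|Z=z_i}/d\nu_b\le e^{\rho_i}$ for all $i$ in the block, where $\sum_i\rho_i^2\le r$ for a known number $r$.*

Blocks on which $z_i$ is constant contribute nothing to $r$. If the log conditional density is Lipschitz in $z$, uniformly in $x$, and the blocks have diameter at most $h$, one may take $r=O(nh^2)$.

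**Proposition 4 (Approximate Validity).** *Let $X\perp\!\!\!\perp Y\mid Z$, assume (A2), and let $\log(1/\alpha)\ge r/2$. For every statistic, `LineUp` rejects with probability at most*
$$\exp\Big(-\big(\sqrt{\log(1/\alpha)}-\sqrt{r/2}\big)^2\Big).$$

*Proof.* This is a standard Rényi divergence argument, cf. [3]. The case $r=0$ is Thm. 1, so let $r>0$.

Condition on $(y,z)$. Let $P'$ draw the $x_i$ independently from the measures $\nu_b$ of their blocks. It satisfies (A1), so the test rejects with $P'$-probability at most $\alpha$.

Let $\Lambda_i$ be the likelihood ratio in (A2). The function $\lambda\mapsto\log\mathbb E_{P'}\Lambda_i^\lambda$ vanishes at 0 and 1. Its second derivative is the variance of a variable in $[-\rho_i,\rho_i]$, so it is at most $\rho_i^2$. For $\lambda\ge1$, the function is therefore at most $\lambda(\lambda-1)\rho_i^2/2$.

By Hölder's inequality, the rejection probability is at most $e^{(\lambda-1)r/2}\alpha^{1-1/\lambda}$. Take $\lambda=\sqrt{2\log(1/\alpha)/r}$. □

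Consequently, a fixed type I error is guaranteed with $O(1+r+\log\log n)$ evaluations. The p-value (1) needs at least $e^{r/2}-1$ permutations to reach the same nominal level.

### D.3 Proof of Theorem 4: Causal Discovery

Let the data be i.i.d. from a distribution on $N\ge3$ variables. Assume that it is Markov and faithful to a DAG in which each vertex has at most $\ell$ neighbors. If all CI decisions with $|Z|\le\ell$ are correct, the PC algorithm restricted to such sets returns the CPDAG, which represents the Markov equivalence class [13,23].

**Theorem 4 (Recovery of the CPDAG).** *In this setting, let $\gamma\in(0,1)$, and assume (A2) with a common $r$ for all true CI statements with $|Z|\le\ell$. Run the restricted PC algorithm with arbitrary statistics, using `LineUp` with*
$$\eta=\tfrac12,\qquad\beta=\gamma N^{-(\ell+2)},\qquad\log(1/\alpha)=\big(\sqrt{\log(1/\beta)}+\sqrt{r/2}\big)^2.$$
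*Suppose that, with probability at least $1-\gamma$, every false CI statement with $|Z|\le\ell$ satisfies the signal condition $\Delta>5\|f\|\sqrt q$. Then the true CPDAG is returned with probability at least $1-2\gamma$. Each test uses*
$$O\big((r+\log(1/\beta)+\log\log n)\,\log(1/\beta)\big)$$
*evaluations.*

*Proof.* There are at most $N^{\ell+2}$ possible tests. By Prop. 4, each true statement is rejected with probability at most $\beta$. Since $\frac32\sqrt{10}<5$, Thm. 2 with $f_1=0$ shows that each false statement satisfying the signal condition is retained with probability at most $\beta$. The total error probability is at most $\gamma+N^{\ell+2}\beta=2\gamma$. The number of evaluations follows from (3). □

For fixed $\ell$ and $\gamma$, with $r=O(\log N)$ and $\log n\le N$, each test uses $O(\log^2N)$ permutations. At the same nominal level, (1) requires at least $N^{\ell+2}/\gamma-1$.

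## E Summary and Limitations

**Summary:** A finite-sample valid permutation test need not pay $1/\alpha$ evaluations for a rejection. If the statistic exceeds its permutation mean by a Gaussian margin in units of its mean-square sensitivity, then $O(\log(1/\alpha)+\log\log n)$ evaluations suffice for any fixed power. In the range of Cor. 1, this order and the constant in the critical value are optimal for linear statistics.

**Limitations:**

- The constants in (2) were chosen to keep the proof short and are far too large for practice. Only Prop. 1 has small constants, and we report no experiments.
- We do not know whether the term $\log\log n$, the factor $\log(e/\beta)$, or the factor $\sqrt5$ for non-additive statistics can be removed.
- The sensitivity can be much larger than the standard deviation. By Prop. 2, `LineUp` cannot match the exhaustive test for every statistic.
- We permute within disjoint blocks, not within the overlapping neighborhoods of [12,20].
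- The signal condition in Thm. 4 is a quantitative form of faithfulness. It is assumed, not derived.
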